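# Redundant Agents in Dimensionally Distributed Learning: Speed Limits and Optimal Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the iterative conditional expectation algorithm (ICEA), agents take turns regressing a shared residual on their own features. Zheng, Kulkarni and Poor proposed to enlarge the class of learnable rules by adding agents that observe linear combinations of the features. This paper asks what such redundancy costs in speed, when both the combinations and the order of updates are chosen as well as possible. For $D$ agents on $M$ Gaussian features, with $M$ fixed, the worst-case number of rounds needed to halve the error is $2^{(1+o(1))((M-1)!\,D)^{1/(M-1)}}$. As $M$ grows, a bounded number of rounds is achievable if and only if $\log D=O(\sqrt M\log M)$. The lower bounds come from a sharp inequality for the entrywise powers of a low-rank correlation matrix, whose equality cases are determined. The fast systems in high dimension are constructed with interlacing polynomials.

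## I. Introduction

In dimensionally distributed learning, each agent observes some of the features, and a fusion center combines the agents' estimators. The ICEA of Zheng, Kulkarni and Poor [1] trains a sum of such estimators by backfitting [2]. For two Gaussian features with correlation $\rho$ and a polynomial hidden rule, it is shown in [1] that a round contracts squared distances by $\rho^4$.

A sum of one-feature estimators cannot represent a rule such as $x_1x_2$. One remedy proposed in [1] is redundancy: agents that observe $x_1+x_2$ and $x_1-x_2$ can learn this rule, and further combinations give further rules. A greedy choice of the next agent is also suggested there as a way to gain speed. These proposals raise a question. How many agents can share $M$ features before ICEA is forced to be slow, whatever they observe and however they are scheduled?

Earlier work treats systems without redundancy, or particular families of directions. When the Gaussian correlation matrix is nonsingular, Guo and Zhang [3] show that its smallest eigenvalue controls all additive functions. That eigenvalue is zero once $D>M$. Equally spaced directions in the plane were analyzed on the disc by Logan and Shepp [4] and by Hamaker and Solmon [5]. Donoho and Johnstone [6] treated them under the Gaussian measure, where exponentially small binomial eigenvalues appear. Related eigenvalue estimates for random directions and for specific ridge networks are given in [7] and [8].

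The closest bound we know that holds for all directions is that of Casazza, Pinkham and Tuomanen [9]. They find the best lower Riesz bound for outer products, which is our inequality in degree two when the Gram matrix of the outer products is nonsingular. Here all degrees and all dimensions are treated, and singular Gram matrices are allowed. The last point is the main difficulty. A zero eigenvalue does not slow ICEA, so a structured system might avoid small eigenvalues by having many exact linear relations. We show that it cannot, and we construct systems that match the bound.

Several tools are borrowed. The lower bound uses the three-term relation for discrete orthogonal polynomials [10], and a Gaussian measure argument of the kind used in discrepancy theory [11], [12]. The construction uses the method of Marcus, Spielman and Srivastava [13], the discretization theorem of [14], and complementary frames as in [15]. Other simultaneous selection theorems are proved in [16].

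## II. Description of the Problem

Let $X$ be a standard Gaussian vector in $\mathbb R^M$, $M\ge2$. A *system* is a list of unit vectors $u_1,\dots,u_D$ with $u_i\ne\pm u_j$ for $i\ne j$. Agent $j$ observes $\langle u_j,X\rangle$. After standardization, this covers all jointly Gaussian scalar observations whose covariance has rank at most $M$, provided no two are perfectly correlated.

As in [1], the agents compute exact conditional expectations. Write
$$P_jf=\mathbb E[f(X)\mid\langle u_j,X\rangle],\qquad \|f\|^2=\mathbb E[f(X)^2].$$
Let $\mathcal G$ be the closed span of the ranges of the $P_j$. Its elements are the *learnable* rules.

For a hidden rule $\phi\in L^2$, the *error* $e$ is the projection of $\phi$ onto $\mathcal G$ minus the current sum of estimators. The estimators start at zero. An update by agent $j$ replaces $e$ by $e-P_je$, and reduces $\|e\|^2$ by $\|P_je\|^2$.

## III. Schedules and the Speed Limit

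A *schedule* is any sequence of agents. In a system with $D$ agents, $t$ updates count as $t/D$ rounds. The original ICEA visits the agents in a fixed cyclic order. The greedy schedule always chooses an agent maximizing $\|P_je\|$.

The *halving time* of a system is the supremum over $\phi$ of the least number of rounds in which some schedule halves $\|e\|$. The schedule may depend on $\phi$. Let $\tau(M,D)$ be the infimum of the halving time over all systems with at least $D$ agents.

Put
$$N_n=\binom{M+n-1}{n},\qquad \mu_n=\frac{n!}{M(M+2)\cdots(M+2n-2)},\qquad \omega_n=N_n\mu_n=\prod_{i=0}^{n-1}\frac{M+i}{M+2i},$$
with $N_n=0$ for $n<0$. Here $N_n$ is the dimension of the space of *forms* (homogeneous polynomials) of degree $n$. The sequence $\mu_n$ decreases, and $\omega_n/2\le\omega_{n+1}\le\omega_n$. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *Let $n\ge2$ and $N_n\le D<N_{n+1}$. Then*
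$$\frac{c}{\omega_n\log(2+n/M)}\le\tau(M,D)\le\frac{CN_{n+1}^2}{\omega_n}.$$
*If $n\le cM$, then*
$$\frac c{\omega_n}\le\tau(M,D)\le\frac C{\omega_n}.$$
*Both upper bounds are achieved with the greedy schedule. With the cyclic order, $CN_{n+1}^4/\omega_n$ rounds are achievable.*

**Corollary.**

*(i) For fixed $M$ and $D\to\infty$,*
$$\log_2\tau(M,D)\sim\big((M-1)!\,D\big)^{1/(M-1)}.$$
*The same holds if only the cyclic order is allowed.*

*(ii) As $M\to\infty$, $\tau(M,D)$ stays bounded if and only if $\log D=O(\sqrt M\log M)$. If $\log D\sim s\sqrt M\log M$ with $s>0$ fixed, then eventually $ce^{2s^2}\le\tau(M,D)\le Ce^{2s^2}$.*

## IV. The Gap of a System

### A. Basic Idea

Define the *gap*
$$\gamma=\inf\Big\{\sum_{j=1}^D\|P_jf\|^2:\ f\in\mathcal G,\ \|f\|=1\Big\}.$$
We will see that $0<\gamma\le1$. A large gap gives fast convergence by standard arguments (see, e.g., [17]).

A greedy update multiplies $\|e\|^2$ by at most $1-\gamma/D$. Hence the greedy schedule halves the error within $3/\gamma$ rounds.

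For the cyclic order, let $\Delta_1,\dots,\Delta_D$ be the corrections in a round starting from $e$. Since $P_je=P_j(\Delta_1+\dots+\Delta_j)$,
$$\gamma\|e\|^2\le\sum_j\|P_je\|^2\le D^2\sum_i\|\Delta_i\|^2 .$$
The last sum is the decrease of $\|e\|^2$ during the round. Hence $3D^2/\gamma$ cyclic rounds suffice.

### B. The Gap in Detail

Let $\psi_k(u)$ be the normalized Hermite polynomial of degree $k$ evaluated at $\langle u,X\rangle$. For unit vectors,
$$\mathbb E[\psi_k(u)\psi_l(v)]=\delta_{kl}\langle u,v\rangle^k .$$
So $\mathcal G$ is the orthogonal sum of the spaces $\mathcal G_k=\operatorname{span}_j\psi_k(u_j)$. On $\mathcal G_k$, the eigenvalues of $\sum_jP_j$ are the positive eigenvalues of
$$A_k=\big(\langle u_i,u_j\rangle^k\big)_{i,j=1}^D .$$
Writing $\lambda^+$ for the smallest positive eigenvalue, we obtain
$$\gamma=\inf_{k\ge0}\lambda^+(A_k).$$
Since $A_k\to I$, we have $0<\gamma\le1$.

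Let $\sigma$ be the uniform probability on the sphere. Let $Z_l(x,y)$ be the reproducing kernel of the spherical harmonics of degree $l$ in $L^2(\sigma)$. It is a polynomial of degree $l$ in $\langle x,y\rangle$, and $Z_l(x,x)=N_l-N_{l-2}$. The forms of degree $k$ have reproducing kernel $K_k=Z_k+Z_{k-2}+\cdots$, with $K_k(x,x)=N_k$. The classical Gegenbauer expansion of a power is
$$\langle x,y\rangle^k=\sum_{0\le i\le k/2}c_{k,i}Z_{k-2i}(x,y),\qquad c_{k,i}=\frac{k!}{2^i\,i!\,M(M+2)\cdots(M+2k-2i-2)}.\tag{1}$$
The coefficients increase with $i$. The first two are $c_{k,0}=\mu_k$ and $c_{k,1}=k\mu_{k-1}/2$.

We will use three facts.

* **(F1)** If $B_k=(K_k(u_i,u_j))_{i,j}$, then $A_k$ and $B_k$ have the same null space, and $\lambda^+(A_k)\ge\mu_k\lambda^+(B_k)$. This follows from (1).
* **(F2)** If $A_k\succeq aI$, then $A_{k+1}\succeq aI$. Indeed, $A_{k+1}-aI$ is the entrywise product of the positive semidefinite matrices $A_k-aI$ and $A_1$.
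* **(F3)** If $A_k$ has rank $N_k$, then $A_{k-1}$ has rank $N_{k-1}$ and $\lambda^+(A_{k-1})\ge\lambda^+(A_k)$. To see this, let $\Pi_k$ project onto the symmetric tensors. The hypothesis gives $\sum_j(u_ju_j^T)^{\otimes k}\succeq\lambda^+(A_k)\Pi_k$. Take the partial trace over one factor, which sends $\Pi_k$ to $(N_k/N_{k-1})\Pi_{k-1}$.

In particular, if $A_n$ has rank $N_n$, every polynomial of degree at most $n$ is learnable.

## V. Theoretical Analysis of Redundant Systems

In the first two subsections we fix $n\ge2$ and a system with $D>N_{n-2}$, and write
$$m=D-N_{n-2},\qquad h=\mu_n(N_n-N_{n-2}).$$

### A. Small gap for every system

**Theorem 2.** *Every such system satisfies*
$$\gamma\le\frac{D\,\mu_n(N_n-N_{n-2})}{D-N_{n-2}}.\tag{2}$$
*In particular, $\gamma\le\omega_n$ whenever $D\ge N_n$.*

The degree in which a small eigenvalue occurs depends on the system. The following lemma therefore treats all degrees from $n$ onward together. Its weights are needed in the next subsection.

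**Lemma 1.** *For every positive probability vector $(p_1,\dots,p_D)$ there is an operator $\Theta$ on $\mathcal G_n\oplus\dots\oplus\mathcal G_D$ such that*
$$0\preceq\Theta\preceq I,\qquad \operatorname{tr}\Theta=m,\qquad \sum_jp_j\operatorname{tr}(\Theta P_j)\le h .$$

*Proof:* Let $\nu$ put mass $p_j/2$ at each of $\pm u_j$, and work in $L^2(\nu)$. The even functions and the odd functions form orthogonal subspaces, each of dimension $D$.

Let $V_k$ consist of the restrictions of forms of degree $k$, with $V_k=0$ for $k<0$. Then $V_{k-2}\subset V_k$. Put $W_k=V_k\ominus V_{k-2}$, and let $Q_k$ be the projection onto $W_k$. A product of $D-1$ linear forms can vanish at every $u_i$ except a prescribed one. Hence $V_k$ contains all functions of the parity of $k$ when $k\ge D-1$. It follows that $L^2(\nu)=W_0\oplus\dots\oplus W_D$, and $W_k=0$ for $k>D$.

Let $Y_i$ be multiplication by the $i$th coordinate, so that $\sum_iY_i^2=I$. The space $Y_iW_k$ lies in $V_{k+1}$. It is orthogonal to $V_{k-3}$, because $Y_iV_{k-3}\subset V_{k-2}$. Thus
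$$Y_iW_k\subset W_{k-1}\oplus W_{k+1}.\tag{3}$$
Define $L_k=\sum_iQ_kY_iQ_{k-1}Y_iQ_k$. By (3),
$$Q_k-L_k=\sum_iQ_kY_iQ_{k+1}Y_iQ_k.\tag{4}$$
Therefore $0\preceq L_k\preceq Q_k$. Taking traces gives
$$\dim W_k=\operatorname{tr}L_k+\operatorname{tr}L_{k+1}.\tag{5}$$
Summing (5) over $k=n,n+2,\dots$, we find
$$\sum_{k\ge n}\operatorname{tr}L_k=D-\dim V_{n-2}\ge m.\tag{6}$$

Next let $\mathcal A_k$ and $\mathcal Z_k$ be the operators on $L^2(\nu)$ with kernels $\langle x,y\rangle^k$ and $Z_k(x,y)$. Both are positive semidefinite. The range of $\mathcal A_k$ is $V_k$, and the range of $\mathcal Z_k$ consists of the restricted harmonics of degree $k$. Put $T_k=Q_k\mathcal A_kQ_k$.

We have $\mathcal A_{k+1}=\sum_iY_i\mathcal A_kY_i$, and $\mathcal A_k$ vanishes on $W_{k+2}$. So (3) gives
$$T_{k+1}=\sum_iQ_{k+1}Y_iT_kY_iQ_{k+1}.\tag{7}$$
Taking traces and using (4),
$$\operatorname{tr}T_k-\operatorname{tr}T_{k+1}=\operatorname{tr}(T_kL_k).$$
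These differences telescope. In degree $n$, every term of (1) except the first has range in $V_{n-2}$. Hence $T_n=\mu_nQ_n\mathcal Z_nQ_n$, and
$$\sum_{k\ge n}\operatorname{tr}(T_kL_k)=\operatorname{tr}T_n\le\mu_n\operatorname{tr}\mathcal Z_n=h.\tag{8}$$

Finally, define $E_kf=\int f(y)\psi_k(y)\,d\nu(y)$. Then $E_k^*E_k=\mathcal A_k$, and $E_kE_k^*=\sum_jp_jP_j$ on $\mathcal G_k$. The polar decomposition of $E_k$ gives an isometry from $V_k$ onto $\mathcal G_k$ that carries the first operator to the second. Transport each $L_k$ by this isometry and take the direct sum over $n\le k\le D$. By (6) and (8), scaling the result down to trace $m$ gives $\Theta$. ∎

With $p_j=1/D$, the lemma gives $\gamma m/D\le h$, which is (2). The right side of (2) decreases in $D$ and equals $\omega_n$ at $D=N_n$. This proves Theorem 2.

### B. A slow rule for every schedule

A small gap means that some rule is poorly seen by the average agent. To defeat a schedule that knows the rule, we need a rule that is poorly seen by every agent.

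**Theorem 3.** *If $D\ge N_n$, there is a learnable polynomial rule for which every schedule needs at least*
$$\Big[32\,\omega_n\log\frac{91(M+n-1)}{M-1}\Big]^{-1}$$
*rounds to halve the error.*

*Proof:* The operators with $0\preceq\Theta\preceq I$ and $\operatorname{tr}\Theta=m$ form a compact convex set. By continuity, Lemma 1 extends to all probability vectors. The minimax theorem then gives a single $\Theta$ with $\operatorname{tr}(\Theta P_j)\le h$ for every $j$.

By Lemma 2 of the Appendix, there is a unit vector $\phi\in\mathcal G_n\oplus\dots\oplus\mathcal G_D$ with
$$\beta^2:=\max_j\|P_j\phi\|^2\le\frac{8h}{m}\log\frac{91D}{m}.$$
Since $D\ge N_n$,
$$\frac hm\le\frac{\omega_n}{D},\qquad \frac Dm\le\frac{N_n}{N_n-N_{n-1}}=\frac{M+n-1}{M-1}.$$

Run any schedule $j_1,j_2,\dots$ from $e_0=\phi$, with corrections $\Delta_s=P_{j_s}e_{s-1}$. Then $\sum_s\|\Delta_s\|^2\le1$, and
$$1-\|e_t\|\le\langle\phi,\phi-e_t\rangle=\sum_{s\le t}\langle P_{j_s}\phi,\Delta_s\rangle\le\beta\sqrt t .$$
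Halving therefore requires $t\ge1/(4\beta^2)$. Divide by $D$. ∎

### C. Construction of fast systems

**Theorem 4.** *Let $n\ge1$.*

*(a) Some system with $D=N_n$ has $\gamma\ge\omega_n/N_n^2$.*

*(b) If $n\le cM$, some system with $N_n\le D\le N_{n+1}$ has $\gamma\ge c\,\omega_n$.*

*In both cases every polynomial of degree at most $n$ is learnable.*

*Proof:* (a) We use Fekete points. Take a basis $f_1,\dots,f_D$ of the forms of degree $n$, and choose unit vectors maximizing $|\det(f_i(u_j))|$. The maximum is positive, so no two vectors are parallel. By Cramer's rule, the Lagrange interpolating forms are bounded by one on the sphere. Hence every form $f$ of degree $n$ satisfies
$$\int f^2\,d\sigma\le N_n\sum_jf(u_j)^2 .$$
This says that $B_n\succeq I/N_n$. Facts (F1)–(F3) give $\gamma\ge\mu_n/N_n=\omega_n/N_n^2$.

(b) We seek one set of directions on which forms of degree $n$ can be sampled stably and forms of degree $n+1$ can be interpolated stably.

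We start from [14, Theorem 1.1]. It states that if $N$ orthonormal functions on a probability space in $\mathbb R^M$ have sum of squares at most $N$ everywhere, then there are $r\le C_1N$ points $\xi_j$ such that
$$C_2\|f\|_2^2\le\frac1r\sum_{j=1}^rf(\xi_j)^2\le C_3\|f\|_2^2$$
for every $f$ in their span. The constants are absolute, and we may take $C_1,C_3\ge1$.

Put $q=N_{n+1}$. Let $v(x)$ and $w(x)$ list orthonormal bases in $L^2(\sigma)$ of the forms of degrees $n$ and $n+1$. The two spaces are orthogonal by parity, and $|v(x)|^2=N_n$, $|w(x)|^2=q$. Apply the cited theorem to their sum, and write $v_j=v(\xi_j)$, $w_j=w(\xi_j)$. Then $q\le r\le2C_1q$, and
$$F:=\sum_jv_jv_j^T\succeq C_2rI,\qquad G:=(\langle w_i,w_j\rangle)_{i,j}\preceq C_3rI .$$

Let $a_j=F^{-1/2}v_j$, and let $b_1,\dots,b_r$ have Gram matrix $I-G/(C_3r)$. Then $\sum_ja_ja_j^T=I$ and $\sum_jb_jb_j^T\preceq I$. With $\kappa=1/(2C_1C_3)$,
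$$|a_j|^2\le\frac{N_n}{C_2q}=\frac{n+1}{C_2(M+n)},\qquad |b_j|^2=1-\frac q{C_3r}\le1-\kappa .$$
If $n/M$ is below a suitable absolute constant, Lemma 3 of the Appendix applies. It gives a set $S$ such that
$$\sum_{j\in S}v_jv_j^T\succeq\frac{\kappa^2C_2}{64}\,qI,\qquad (\langle w_i,w_j\rangle)_{i,j\in S}\succeq\frac\kappa4\,qI .$$

These inequalities force $N_n\le|S|\le N_{n+1}$, and the second excludes parallel points. For the system $(\xi_j)_{j\in S}$, the matrix $B_n$ has rank $N_n$ and $\lambda^+(B_n)\ge cq$. Also $B_{n+1}\succeq cqI$. Facts (F1)–(F3) give $\gamma\ge cq\mu_{n+1}=c\,\omega_{n+1}\ge c\,\omega_n/2$. ∎

### D. Proof of the speed limit

The lower bounds in Theorem 1 follow from Theorem 3. The upper bounds follow from Theorem 4, applied in degree $n+1$, and Section IV-A.

For fixed $M$ we have $N_n\sim n^{M-1}/(M-1)!$ and $\log_2(1/\omega_n)\sim n$. All other factors in Theorem 1 are at most polynomial in $n$. This proves part (i) of the Corollary.

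For $n=o(M)$,
$$\log\frac1{\omega_n}=(1+o(1))\frac{n(n-1)}{2M},\qquad \log N_n=n\log\frac Mn+O(n).$$
Thus $\log D\sim s\sqrt M\log M$ corresponds to $n\sim2s\sqrt M$, and then $1/\omega_n\to e^{2s^2}$. This gives the estimate in part (ii). The boundedness criterion follows because $\tau(M,D)$ is nondecreasing in $D$.

## VI. Exact Results for Special Systems

A finite subset of the sphere is a *$t$-design* if its uniform measure agrees with $\sigma$ on all polynomials of degree at most $t$.

**Theorem 5.** *Equality holds in (2) if and only if $\{\pm u_j\}$ is a $(2n-1)$-design whose inner products take at most $n$ values other than $\pm1$.*

The proof is in the Appendix. Such configurations are familiar from the theory of spherical codes [18], [19]. Table I lists classical examples. By Theorems 2 and 5, each has the largest gap among all systems in its dimension with at least as many agents.

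| Directions | $M$ | $D$ | $n$ | $\gamma$ |
|---|---|---|---|---|
| $x_1,\ x_2,\ x_1\pm x_2$ | 2 | 4 | 3 | $1/2$ |
| Equally spaced lines | 2 | $D\ge3$ | $D-1$ | $D/2^{D-1}$ |
| Equiangular tight frame | $M$ | $D$ | 2 | $\frac{D(M-1)}{M(D-1)}$ |
| $x_i\pm x_j$, $i<j$ | 4 | 12 | 3 | $3/4$ |
| Roots of $E_8$ | 8 | 120 | 3 | $3/4$ |
| Minimal vectors of the Leech lattice | 24 | 98280 | 5 | $45/64$ |

*Table I. Systems with optimal gap.*

The first row is the system suggested in [1], which therefore has the best gap possible for four agents on two features. The table also shows the effect of dimension. Any 30 agents on two features have $\gamma<6\cdot10^{-8}$, whereas 98280 agents on 24 features can have $\gamma>0.7$.

## VII. Limitations and Possible Improvements

### A. Limitations

The lower bound concerns the worst hidden rule, and the rule found in Theorem 3 has degree at least $n$. Rules of low degree may be learned much faster.

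The distribution of the features also matters. For uniform features on the disc and equally spaced directions, the decomposition in [4] gives the eigenvalues
$$\frac{D}{k+1}\,\#\{0\le i\le k:\ i\equiv a \bmod D\},\qquad 0\le a<D,$$
in degree $k$. The positive ones are at least $1/2$, so the gap does not decay at all.

The fast systems behind Theorem 1 have between $D$ and $M^2D$ agents. We have not found the best system for each exact value of $D$.

### B. Open cases

Theorem 1 determines $\tau$ up to absolute constants when $n\le cM$. When $n/M\to\infty$ it determines $\log\tau$ asymptotically, since then $\log N_{n+1}=o(n)$. In the remaining range, where $n$ is comparable to $M$, it gives $\log\tau=\Theta(M)$ but not the constant.

The threshold $\sqrt M\log M$ is attained here with greedy updates. We do not know whether some fixed cyclic order attains it. The case of agents that each observe several combinations is also open.

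## VIII. Conclusions

Adding linear views of Gaussian features lets ICEA learn more rules, but it eventually forces slow convergence. With $N_n$ agents, enough to learn all polynomials of degree $n$, the gap is at most $\omega_n$. No schedule avoids the resulting delay by more than a logarithmic factor. In fixed dimension the delay is exponential in $D^{1/(M-1)}$. In high dimension, well-chosen agents with greedy updates keep a bounded halving time until their number reaches $\exp(\Theta(\sqrt M\log M))$.

## IX. Appendix

**Lemma 2.** *Let $P_1,\dots,P_D$ be orthogonal projections on a Euclidean space. Suppose that $0\preceq\Theta\preceq I$, $0<\operatorname{tr}\Theta=m\le D$, and $\operatorname{tr}(\Theta P_j)\le h$ for all $j$, where $h>0$. Then some unit vector $\phi$ satisfies $\|P_j\phi\|^2\le(8h/m)\log(91D/m)$ for all $j$.*

*Proof:* Let $g$ be a centered Gaussian vector with covariance $\Theta$. The variable $\|P_jg\|^2$ is a weighted sum of squared standard normals, with total weight at most $h$. By convexity, $\mathbb E\exp(\|P_jg\|^2/4h)\le\sqrt2$. So the event
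$$\|P_jg\|^2\le4h\log(91D/m)$$
fails with probability at most $m/(64D)$.

The Gaussian correlation inequality [12] states that a centered Gaussian measure gives an intersection of symmetric convex sets at least the product of their measures. Hence all $D$ events hold with probability at least $(1-m/(64D))^D\ge e^{-m/32}$.

Let $\theta_i\in[0,1]$ be the eigenvalues of $\Theta$. Markov's inequality for $e^{-\|g\|^2/4}$ gives
$$\mathbb P(\|g\|^2\le m/2)\le e^{m/8}\prod_i(1+\theta_i/2)^{-1/2}\le e^{m/8-m/4+m/16}=e^{-m/16}.$$
So some $g$ satisfies all $D$ events and has $\|g\|^2>m/2$. Normalize it. ∎

**Lemma 3.** *Let $0<\kappa<1$. Suppose that $\sum_ja_ja_j^T=I$ and $\sum_jb_jb_j^T\preceq I$, with $|a_j|^2\le\kappa^4/2048$ and $|b_j|^2\le1-\kappa$ for all $j$. Then some set $S$ satisfies*
$$\sum_{j\in S}a_ja_j^T\succeq\frac{\kappa^2}{64}I,\qquad \sum_{j\in S}b_jb_j^T\preceq\Big(1-\frac\kappa4\Big)I .$$

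*Proof:* We use two results of [13]. A real polynomial is *stable* if it has no zero with all imaginary parts positive. A point $z$ is *above the roots* of $p$ if $p$ is positive on $z+[0,\infty)^r$.

* **(I)** (Theorems 3.4, 4.1 and 4.5.) Let $y_j$ be independent finitely supported random vectors, and put $R_j=\mathbb E[y_jy_j^T]$. For some outcome, the largest eigenvalue of $\sum_jy_jy_j^T$ is at most the largest root in $x$ of $\prod_j(1-\partial_j)\det(xI+\sum_jz_jR_j)|_{z=0}$.
* **(II)** (Corollary 3.8 and Lemmas 5.9 and 5.10.) Let $p$ be stable, let $z$ be above its roots, and suppose that $\partial_j\log p(z)\le1-1/\delta$ with $\delta>0$. Then $\tilde p=(1-\partial_j)p$ is stable. The point $\tilde z$ obtained by adding $\delta$ to $z_j$ is above its roots, and $\partial_i\log\tilde p(\tilde z)\le\partial_i\log p(z)$ for all $i$.

Put $\theta=\kappa/8$, $\eta=\theta(1-\kappa/4)$ and $\delta=1/(1-\eta)$. Place each $j$ in $S$ independently with probability $\theta$. Set $y_j=(0,b_j)$ if $j\in S$, and $y_j=(a_j,0)$ otherwise. Then
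$$R_j=(1-\theta)a_ja_j^T\oplus\theta\, b_jb_j^T .$$
Let $\Lambda=(1-\theta\kappa/8)I\oplus(1-\kappa/4)I$. We have $\delta(1-\theta)\le1-\theta\kappa/4$ and $\delta\theta\le\kappa/4$. So for every $x\ge1$,
$$H:=x\Lambda-\delta\sum_jR_j\succeq\frac{\theta\kappa}{8}I\oplus\Big(1-\frac\kappa2\Big)I .$$
Consequently,
$$\operatorname{tr}(H^{-1}R_j)\le\frac{8|a_j|^2}{\theta\kappa}+\frac{\theta(1-\kappa)}{1-\kappa/2}\le\frac{\theta\kappa}4+\theta\Big(1-\frac\kappa2\Big)=\eta .$$

The polynomial $p(z)=\det(x\Lambda+\sum_jz_jR_j)$ is stable [13, Propositions 3.6 and 3.9]. The point $(-\delta,\dots,-\delta)$ is above its roots, and there $\partial_j\log p=\operatorname{tr}(H^{-1}R_j)\le1-1/\delta$. Applying (II) once in each variable shows that $\prod_j(1-\partial_j)p$ is positive at the origin.

This holds for every $x\ge1$. By (I), applied to the vectors $\Lambda^{-1/2}y_j$, some outcome has $\sum_jy_jy_j^T\preceq\Lambda$. The second block gives the bound for the $b_j$. Subtracting the first block from $\sum_ja_ja_j^T=I$ gives the bound for the $a_j$. ∎

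*Proof of Theorem 5:* Use the notation of Lemma 1, with $p_j=1/D$. Let $\mathcal E$ be the space of functions in $L^2(\nu)$ with the parity of $n$. Since $W_k\subset V_k$, we have $T_k\succeq(\gamma/D)Q_k$. Inequality (2) is then the chain
$$\frac{\gamma m}D\le\frac\gamma D\sum_{k\ge n}\operatorname{tr}L_k\le\sum_{k\ge n}\operatorname{tr}(T_kL_k)=\mu_n\operatorname{tr}(Q_n\mathcal Z_n)\le h.\tag{9}$$

*Necessity.* Suppose that equality holds throughout (9). The last step shows that the range of $\mathcal Z_n$ lies in $W_n$. Thus harmonics of degree $n$ are orthogonal to $V_{n-2}$.

Put $\Phi(x)=\int\langle x,y\rangle^{2n-2}d\nu(y)$. For orthonormal $a,b$, the polynomials $\langle a\pm \mathrm ib,y\rangle^n$ are harmonic. Hence $((a\pm \mathrm ib)\cdot\nabla)^n\Phi=0$. On the plane spanned by $a$ and $b$, with complex coordinate $\zeta$, the form $\Phi$ therefore has degree at most $n-1$ in each of $\zeta$ and $\bar\zeta$. It must be a multiple of $|\zeta|^{2n-2}$.

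So $\Phi$ is constant on the sphere. Averaging over $x$ shows that the constant is the same as for $\sigma$. Thus $\nu$ and $\sigma$ have the same moments of degree $2n-2$. Lower even moments agree because $|y|=1$, and odd moments vanish. This proves the design property.

Next, $L_k$ is positive definite on $W_k$ for $k\ge1$. Indeed, if $f\in W_k$ and $L_kf=0$, then every $Y_if$ lies in $W_{k+1}$. So $f$ is orthogonal to $\sum_iY_iV_{k-1}=V_k$, and $f=0$.

Equality in the second step of (9) now forces $T_k=(\gamma/D)Q_k$ for all $k\ge n$. Then (7) gives $L_{n+1}=Q_{n+1}$. By (5) and positive definiteness, $W_k=0$ for all $k\ge n+2$. Hence $\mathcal E=W_n\oplus V_{n-2}$.

We have $Q_n=(D\mu_n/\gamma)\mathcal Z_n$. By the design property, the projection onto $V_{n-2}$ has kernel $K_{n-2}$. So the projection onto $\mathcal E$ has kernel $(D\mu_n/\gamma)Z_n+K_{n-2}$, a polynomial of degree $n$ in $\langle x,y\rangle$. This kernel vanishes when $y\ne\pm x$, which leaves at most $n$ possible inner products.

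*Sufficiency.* By the design property, $\mathcal Z_0,\dots,\mathcal Z_{n-1}$ are mutually orthogonal projections, and $\mathcal Z_n$ vanishes on $V_{n-2}$. Also $\dim V_k=N_k$ for $k\le n-1$, so $D\ge N_{n-1}$. By (1), the positive eigenvalues of $\mathcal A_k$ for $k<n$ are at least $\mu_{n-1}$. The same holds for the eigenvalues of $\mathcal A_n$ on $V_{n-2}$.

The inner products other than $\pm1$ form a symmetric set of size at most $n$. They are therefore roots of a monic polynomial $f$ of degree $n$ with the parity of $n$. The operator with kernel $f(\langle x,y\rangle)$ acts on $\mathcal E$ as the scalar $f(1)/D$.

On the $m$-dimensional space $\mathcal E\ominus V_{n-2}$, this operator agrees with both $\mathcal A_n$ and $\mu_n\mathcal Z_n$. Comparing traces shows that the scalar is
$$\frac hm\le\frac{\mu_n(N_n-N_{n-2})}{N_{n-1}-N_{n-2}}=\mu_{n-1}.$$
Thus $A_n$ is positive definite with smallest eigenvalue $Dh/m$, and no lower degree has a smaller positive eigenvalue. Fact (F2) covers the higher degrees. Hence $\gamma=Dh/m$. ∎

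## References

[1] H. Zheng, S. R. Kulkarni and H. V. Poor, "Dimensionally distributed learning: Models and algorithm," *Proc. 11th Int. Conf. on Information Fusion*, 2008.

[2] A. Buja, T. Hastie and R. Tibshirani, "Linear smoothers and additive models," *Ann. Statist.*, vol. 17, 1989.

[3] Z. Guo and C.-H. Zhang, "Extreme eigenvalues of nonlinear correlation matrices with applications to additive models," *Stochastic Process. Appl.*, vol. 150, 2022.

[4] B. F. Logan and L. A. Shepp, "Optimal reconstruction of a function from its projections," *Duke Math. J.*, vol. 42, 1975.

[5] C. Hamaker and D. C. Solmon, "The angles between the null spaces of X rays," *J. Math. Anal. Appl.*, vol. 62, 1978.

[6] D. L. Donoho and I. M. Johnstone, "Projection-based approximation and a duality with kernel methods," *Ann. Statist.*, vol. 17, 1989.

[7] Q. Nguyen, M. Mondelli and G. Montúfar, "Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks," arXiv:2012.11654.

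[8] R. Bi and W. Deng, "Fully deterministic shallow neural networks with localized activations: Condition number estimates," arXiv:2610.09357.

[9] P. G. Casazza, E. Pinkham and B. Tuomanen, "Riesz outer product Hilbert space frames: Quantitative bounds, topological properties, and full geometric characterization," arXiv:1410.7755.

[10] Y. Xu, "On discrete orthogonal polynomials of several variables," *Adv. Appl. Math.*, vol. 33, 2004.

[11] A. Giannopoulos, "On some vector balancing problems," *Studia Math.*, vol. 122, 1997.

[12] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions," arXiv:1408.1028.

[13] A. W. Marcus, D. A. Spielman and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, 2015. Numbering follows arXiv:1306.3969.

[14] I. Limonova and V. Temlyakov, "On sampling discretization in $L_2$," arXiv:2009.10789.

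[15] M. Bownik, P. G. Casazza, A. W. Marcus and D. Speegle, "Improved bounds in Weaver and Feichtinger conjectures," *J. Reine Angew. Math.*, vol. 749, 2019.

[16] M. Bownik, "Selector form of Weaver's conjecture and frame sparsification," arXiv:2405.18235.

[17] M. Griebel and P. Oswald, "Greedy and randomized versions of the multiplicative Schwarz method," *Linear Algebra Appl.*, vol. 437, 2012.

[18] P. Delsarte, J. M. Goethals and J. J. Seidel, "Spherical codes and designs," *Geom. Dedicata*, vol. 6, 1977.

[19] V. I. Levenshtein, "Designs as maximum codes in polynomial metric spaces," *Acta Appl. Math.*, vol. 29, 1992.
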